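# In optimally wired linear excitatory networks, proximity to criticality buys only logarithmic integration time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near-critical network remembers its input for a long time, which suggests that it could make up for a short readout. With random wiring, however, the accompanying fluctuations impair discrimination. Here, we ask how many input rates can be discriminated when the wiring is optimized. We consider $N$ stochastic binary neurons in the stationary state, with linear excitatory coupling and incoming weights that sum to at most $\lambda=1-1/\tau$. If the input neurons can be chosen freely and an ideal observer sees all spikes for $T$ steps, we prove that the maximal number is asymptotically $(\pi/2z)\sqrt{N(T+\frac16\ln\tau)}$, where $z$ is the Gaussian quantile of the tolerated error. This holds as $N\to\infty$ and $T+\ln\tau\to\infty$ with $\ln\tau\ll N$. The combination $T+\ln\tau$ also determines, up to constants, when a leaky readout can reach its noise limit. Linear inhibition with biases raises the ideal-observer optimum to the order of $\sqrt{N(T+\ln^2\tau)}$.

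---

Sensory systems have to resolve stimulus intensities over many orders of magnitude, and they have little time to do so. Tuning a network toward a phase transition helps with the first demand [1], because it widens the dynamic range of the mean response [2]. It conflicts with the second, because near-critical fluctuations average out slowly.

Azizpour, Priesemann, Zierenberg, and Levina quantified this conflict through the number $n_d$ of input rates that a readout can discriminate within a time $T$ [3,4]. For random networks with recurrent strength $\lambda$, they found that $n_d$ peaks at a subcritical value and drops as $\lambda\to1$. This leaves open how much of the loss is due to the random wiring. A network with memory $\tau=1/(1-\lambda)$ has been exposed to about $T+\tau$ steps of input, so one might hope that a better wiring achieves $n_d\sim\sqrt{N(T+\tau)}$.

Earlier work does not decide this. Topology affects the dynamic range [5], and ensembles of networks with logarithmically spaced distances to criticality can extend it arbitrarily [6], but both results concern mean responses. Fisher information has been computed for a critical all-to-all network at one operating point and for long records [7]. It has also been bounded over connectivities, for the memory of past signals in linear Gaussian networks [8]. To our knowledge, $n_d$ has not been optimized over wirings.

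In this work, we solve this optimization asymptotically for an ideal observer of a linear excitatory network, including the constant. We find that suitable wiring removes the drop near criticality. However, a memory of $\tau$ steps is worth only $\frac16\ln\tau$ steps of observation.

We use the model of Ref. [3] with unit time step. Given the current state, the neurons $s_i\in\{0,1\}$ update independently according to

$$
P[s_i(t+1)=1\mid s(t)]=1-(1-p_i)\Big(1-\sum_jw_{ij}s_j(t)\Big), \tag{1}
$$

where $p_i=1-e^{-h}$ for input neurons and $p_i=0$ otherwise. A *wiring* consists of a nonnegative matrix $W$ with row sums at most $\lambda<1$ and a set of at most $\mu N$ input neurons. The random networks of Ref. [3] belong to this class. The network is always stationary, and we write

$$\Lambda=\ln\tau=-\ln(1-\lambda).$$

Two rates are $\varepsilon$-discriminable if the optimal test between them, with equal priors, errs with probability at most $\varepsilon$. Following Ref. [3], $n_d$ is the largest $n$ for which there are pairwise $\varepsilon$-discriminable rates $0=h_0<h_1<\dots<h_{n+1}=\infty$, or zero if there are none. We denote its supremum over wirings by $n_d^{\max}$. Throughout, $\varepsilon\in(0,\frac12)$ and $\mu\in(0,1]$ are fixed, and positive constants $c,C$ depend only on them. We set $z=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard normal distribution function and $\varphi$ its density.

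Let us first give the observer the complete spike record of all neurons during $T$ consecutive steps.

**Result 1.** *Let $N\to\infty$ and $T+\Lambda\to\infty$ with $\Lambda/N\to0$. For the complete record,*

$$
n_d^{\max}=(1+o(1))\,\frac{\pi\sqrt N}{2z}\,\max_{0\le x\le\mu}\left[\sqrt{xT}+\sqrt{(1-x)\Lambda/6}\right]. \tag{2}
$$

*If $T/(T+\Lambda/6)\le\mu$, and in particular if $\mu=1$, this becomes*

$$
n_d^{\max}=(1+o(1))\,\frac{\pi}{2z}\sqrt{N\left(T+\frac16\ln\frac1{1-\lambda}\right)}. \tag{3}
$$

*Both formulas remain true if $W$ must have zero diagonal and all row sums equal to $\lambda$, so that $\lambda$ is its largest eigenvalue.*

The right-hand side of Eq. (2) increases with $\lambda$. In this regime, there is thus no subcritical optimum at leading order, provided the wiring is adapted to $\lambda$. Yet criticality is a poor substitute for time. To keep the leading term of Eq. (3) fixed while halving $T$, one has to divide the distance to criticality by $e^{3T}$.

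The logarithm has a simple origin. The state of each neuron can be traced back along a single ancestral line, as in the voter model [9], and it reports whether this line met an input event. A line with $L$ opportunities for input is informative mainly for $h\approx1/L$. A longer memory makes more scales accessible, but the $N$ neurons have to be shared among them. Each of the $\Lambda$ scales then resolves about $\sqrt{N/\Lambda}$ rates. For independent lines this is Fisher's dilution series, which is the source of the constant $\pi^2/6$ [10,11]. A related sharing of tests among scales limits estimation up to a constant factor in group testing [12]. To obtain Eq. (2), we have to show in addition that merging lines give no advantage, and that no neuron can serve both terms.

The optimal network divides the labor. A fraction $x=\min\{\mu,T/(T+\Lambda/6)\}$ of the neurons is uncoupled and reports strong inputs afresh in every step. The others form small modules with logarithmically spaced timescales, as proposed in Ref. [6]. In each module, a short chain collects input over a nearly fixed duration, and many slower neurons store nearly independent samples of the outcome. Both ingredients have counterparts in biochemical sensing [13,14].

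Let us now turn to the leaky readout of Ref. [3], applied to the fraction $a(t)$ of active neurons in the whole network:

$$
o^T=(1-e^{-1/T})\sum_{t\ge0}e^{-t/T}a(-t)+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2).
$$

This readout has an unbounded memory, so it needs its own bound.

**Result 2.** *Let $T\ge1$, $\sigma>0$, $\mu N\ge1$, and $\Lambda\le N$. For the readout $o^T$ and every $\kappa\ge1$,*

$$
c\min\left\{\frac1\sigma,\sqrt{N(T+\Lambda)}\right\}-2\;\le\; n_d^{\max}\;\le\; C\min\left\{\frac1\sigma,\ \sqrt{N(\kappa T+\Lambda)}+\frac{e^{-\kappa}}\sigma\right\}. \tag{4}
$$

Hence, as $\sigma\to0$, some wiring retains a nonvanishing fraction of the noise-limited value $1/\sigma$ if and only if $\sigma^2N(T+\Lambda)$ stays bounded away from zero.

Finally, we ask what changes with inhibition. We replace the recurrent term in Eq. (1) by $b_i+\sum_jw_{ij}s_j$, with biases $b_i$ and signed weights. We require that $\sum_j|w_{ij}|\le\lambda$ and that this term lies in $[0,1]$ for every state, so that no rectification occurs.

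**Result 3.** *For these signed wirings and the complete record, in the limit of Result 1,*

$$
c\sqrt{N(T+\Lambda^2)}\le n_d^{\max}\le C\sqrt{N(T+\Lambda^2)}. \tag{5}
$$

Inhibition permits tuning curves that oscillate in $\ln h$, so that one neuron is informative at all $\Lambda$ scales. Even then, the useful memory is only $\ln^2\tau$.

Our results have several limits. The upper bounds also hold when only a subset of neurons is read out, but our constructions use the full readout. We have not determined the constants in Results 2 and 3. Stationarity requires that the stimulus has been present long enough for the slow modules to equilibrate. Linearity also matters, since networks of threshold units can count input spikes in binary [15].

To summarize, for an ideal observer of a large linear excitatory network, the decline of discriminability near criticality can be avoided by rewiring. What no such wiring avoids is that the intrinsic timescale contributes only through its logarithm, whereas the observation time contributes in full.

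## Methods

*Genealogy of spikes:* We call $v=(i,t)$ a site, and an input site if $i$ is an input neuron. Each site independently chooses the parent $(j,t-1)$ with probability $w_{ij}$, and otherwise has no parent. These choices form the genealogy $\mathcal G$, whose law does not depend on $h$. Each input site receives an independent Poisson number of events with mean $h$. A site is active if its *line* (the site, its parent, and so on) carries an event. This reproduces Eq. (1). Lines have mean length at most $\tau$, so they are finite and the construction yields the unique stationary state. Let $L_v$ be the number of input sites on the line of $v$.

The $N$ lines that start at one time form a forest. We contract unbranched stretches into edges and resolve multiple branchings with empty edges. This gives rooted binary trees with $N$ leaves and fewer than $2N$ edges in total. The length $\ell$ of an edge is its number of input sites. Given $\mathcal G$, the edges are independently *hit* by an event, with probability $1-e^{-h\ell}$.

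Unless stated otherwise, scores and Fisher information refer to $u=\ln h$. With $y=h\ell$, the score of an edge is $\beta(y)=y/(e^y-1)$ if it is hit and $-y$ otherwise. Its third absolute moment is at most $(y+y^3)e^{-y}$. Its variance $g$ satisfies

$$
g(y)=\frac{y^2}{e^y-1},\qquad \int_0^\infty g(y)\frac{dy}y=\frac{\pi^2}6,\qquad\int_0^\infty\sqrt{g(y)}\,\frac{dy}y=\pi. \tag{6}
$$

Suppose that each leaf of a tree reports only whether its path to the root is hit. In the Supplementary Information we verify that these reports jointly carry information

$$
I\le\sum_{\text{leaves}}g(h\cdot\text{path length}). \tag{7}
$$

*Summing over scales:* Let $0\le\gamma(y)\le Cye^{-y/2}$ and $c_\gamma=\int_0^\infty\gamma(y)\,dy/y$. Consider a random finite family of positive integers $\ell$ with mean size at most $n$ and mean sum at most $n'\Theta$, where $n\le n'$ and $\Theta\ge1$. For $a\in\{\frac12,\frac13\}$,

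$$
\mathbb E\int_0^\infty\Big(\sum_\ell\gamma(h\ell)\Big)^a\frac{dh}h\le(c_\gamma n)^a(\ln\Theta)^{1-a}+C(n')^a. \tag{8}
$$

Indeed, Jensen's inequality moves the expectation inside the power. On $[1/\Theta,1]$, Hölder's inequality gives the first term. The expected sum is at most $Cn'\Theta h$ for $h<1/\Theta$ and at most $Cne^{-h/4}$ for $h>1$. These two ranges give the second term.

*From information to discrimination error:* Two rates are $\varepsilon$-discriminable exactly when the total variation distance $D$ between their output laws is at least $1-2\varepsilon$. This distance is at most the mean of the distances given $\mathcal G$. By the Cauchy–Schwarz inequality, $D\le\frac12\int\sqrt I$ in any parametrization. The exact constant in Eq. (2) requires a sharper inequality.

Consider an observation with finitely many values that consists of independent blocks with scores $Z_b$. Put $Z=\sum_bZ_b$, $I=\mathbb EZ^2$, and $Q=\sum_b\mathbb E|Z_b|^3$. We claim that the laws at $u<u'$ satisfy

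$$
D\le1-2\varepsilon+\varphi(z)\Big(\int_u^{u'}\sqrt I-2z\Big)+\int_u^{u'}(4Q)^{1/3}. \tag{9}
$$

The mean central limit theorem [16] states that such a sum of independent centered variables can be coupled to $G\sim\mathcal N(0,I)$ with $\mathbb E|Z-G|\le Q/I$. Since also $\mathbb E|Z-G|\le2\sqrt I$, we have $\mathbb E|Z-G|\le(4Q)^{1/3}$.

Choose an event $A$ whose probability $f$ increases by $D$ between $u$ and $u'$, and set $U=\varphi\circ\Phi^{-1}$. We have $f'=\mathbb E[Z1_A]$. Among events of probability $f$, a half-line maximizes $|\mathbb E[G1_A]|$. Therefore

$$|f'|\le\sqrt I\,U(f)+(4Q)^{1/3}.$$

With $\psi=\min\{1,\varphi(z)/U\}$, it follows that $\psi(f)|f'|\le\varphi(z)\sqrt I+(4Q)^{1/3}$. Moreover, $\int_0^1(1-\psi)=1-2\varepsilon-2z\varphi(z)$. Writing $D=\int\psi\,df+\int(1-\psi)\,df$ proves Eq. (9). Infinite endpoints follow by continuity.

*Upper bound in Result 1:* Fix a wiring, let the record cover times $0,\dots,T-1$, and condition on $\mathcal G$. We will replace the record by independent blocks.

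First, we cut the forest of time $0$ into pieces. Fix an integer $R\ge2$. As long as some vertex has at least $R$ leaves below it, take a lowest such vertex, detach everything below it as a block, and treat the vertex as a new leaf. The remaining trees are blocks as well. Each cut lowers the number of remaining leaves by at least $R-1$, so there are at most $N/(R-1)$ new leaves. Every block has fewer than $2R$ leaves and fewer than $4R$ edges.

Each leaf $v$ reports whether its path within its block, of length $L'_v$, is hit. These reports determine $s(0)$. For original leaves $L'_v\le L_v$. Also, an edge has no more leaves of its block below it than original leaves, so $\mathbb E\sum_vL'_v\le N\tau$.

Next, we consider the input sites at times $1,\dots,T-1$. We call such a site *fresh* if $L_v\le T$ and *masked* otherwise. Each fresh site forms a block with one edge of length one. Define the deterministic number

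$$
x=\frac1N\sum_{i\text{ input}}P[L_{(i,0)}\le T]\le\mu .
$$

By stationarity, the mean number of fresh sites is at most $xNT$. The mean number of leaves with $L'_v>T$ is at most $(1-x)N+N/(R-1)$. These two counts produce the competition between the terms of Eq. (2).

The record is a function of the block reports and the events at masked sites. We pass from $h$ to $h'>h$ in two stages. In the first, we raise the rate at all sites except the masked ones. This changes the law of the record by at most the distance between the laws of the reports.

In the second stage, we raise the rate $r$ at the masked sites from $h$ to $h'$. The likelihood of the record depends on $r$ only through masked sites with an inactive parent, and each of these carries information $1/(e^r-1)\le1/r$ about $r$. The line of such a parent contains at least $T$ input sites, all with rate at least $r$. The information about $r$ is thus at most $NTe^{-rT}/r$. Summed over all consecutive pairs $h_j,h_{j+1}$, the second stage contributes at most

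$$
\frac12\int_0^\infty\sqrt{NTe^{-rT}/r}\;dr=\sqrt{\pi N/2}.
$$

We apply Eq. (9) to the reports, average over $\mathcal G$, and sum over consecutive pairs. Each pair has $D\ge1-2\varepsilon$, so

$$
2z\,n_d\le\mathbb E\int\sqrt I\,du+C\,\mathbb E\int Q^{1/3}du+C\sqrt N. \tag{10}
$$

We bound $I$ by Eq. (7) and split its square root into three parts. For fresh sites we use Eq. (6) and Jensen's inequality. For leaves with $L'_v\le T$ we use Eq. (8) with $\Theta=T$, and for the other leaves Eq. (8) with $\Theta=\tau$. This yields

$$
\mathbb E\int\sqrt I\,du\le\pi\sqrt{xNT}+\pi\sqrt{\Big(1-x+\frac1{R-1}\Big)\frac{N\Lambda}6}+C\sqrt{N(1+\ln T)}.
$$

The score of a block is the conditional expectation, given its reports, of the sum of its edge scores. Its third absolute moment is therefore at most $(4R)^2$ times the sum of theirs. By Eq. (8),

$$
\mathbb E\int Q^{1/3}du\le CR^{2/3}\left[N^{1/3}(1+\Lambda)^{2/3}+(NT)^{1/3}\right].
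$$

For fixed $R$, this bound and $\sqrt{N(1+\ln T)}$ are both $o(\sqrt{N(T+\Lambda)})$, uniformly over wirings. We insert these estimates into Eq. (10), take the limit, and then let $R\to\infty$. This proves the upper bound in Eq. (2).

*Optimal wiring:* We call an interval of rates *resolved* if a threshold test on an increasing function of the record separates its endpoints with both error probabilities at most $\varepsilon$. The record increases stochastically with $h$, so this test also separates every rate below the interval from every rate above it. Hence $n'$ resolved intervals with disjoint interiors give $n_d\ge n'-1$.

Fix $0<x<\mu$, $z'>z$, and a small $\delta>0$. We leave $\lfloor xN\rfloor$ input neurons uncoupled. Their total spike count is binomial, with $\lfloor xN\rfloor T$ trials and success probability $p=1-e^{-h}$. By the central limit theorem, within $p\in[\delta,1-\delta]$ every interval of length $2z'/\sqrt{xNT}$ in the variable $2\arcsin\sqrt p$ is eventually resolved. This provides $(\pi-O(\sqrt\delta)-o(1))\sqrt{xNT}/(2z')$ intervals, which suffices if $\Lambda$ is bounded. Passing to subsequences, we may therefore assume $\Lambda\to\infty$.

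Set $\xi=\Lambda^{-3}$. We say that a neuron *follows* neuron $j$ at rate $\alpha$ if it has self-weight $1-\alpha$ and weight $(1-\xi)\alpha$ from $j$. Fix integers $k,B$ with $k/(k+B)<\mu-x$. A module of rate $\alpha$ contains a chain of $k$ input neurons. Each follows the next at rate $\alpha$, and the last keeps only its self-weight. The module also contains $B$ *holders*, which receive no external input and follow the first chain neuron at rate $\xi\alpha$.

We arrange the remaining neurons into $n\sim(1-x)N/(k+B)$ modules, whose values $\ln\alpha_r$ are equally spaced on $[6\ln\Lambda-\Lambda,\,0]$. All row sums are at most $1-\xi^2\Lambda^6/\tau=\lambda$.

Put $\tilde u=\ln(e^h-1)$. A line stays in a chain neuron for a geometric time with mean $1/\alpha$, and meets no event there with probability $\alpha/(\alpha+e^{\tilde u})$. The line of a holder visits all $k$ chain neurons with probability $(1-\xi)^k$. A holder is thus active with probability $m(\tilde u-\ln\alpha)$, where

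$$
m=F+O(\xi),\qquad m'\ge(1-\xi)^kF',\qquad F(s)=1-(1+e^s)^{-k}.
$$

Two holders of one module are nearly independent. To see this, run their lines independently. They can meet only if one enters the chain while the other is inside it. Each entry time has probability at most $\xi\alpha$, and the mean time in the chain is at most $k/\alpha$. The meeting probability, and hence the absolute covariance, is at most $2k\xi$.

Let $Y_r$ be the number of active holders in module $r$ at time $0$. To resolve $[\tilde u_0,\tilde u_0+d]$, we use the statistic

$$
S=\sum_r\omega(\tilde u_0-\ln\alpha_r)\,Y_r,\qquad\omega=\frac{F'}{F(1-F)}\in[1,k].
$$

We define

$$
c_k=\int_{\mathbb R}\frac{(F')^2}{F(1-F)}\,ds,\qquad V=\frac{c_kBn}\Lambda,\qquad d=\frac{2z'}{\sqrt V}.
$$

Since $\Lambda/N\to0$, we have $V\to\infty$, while $d$ and the spacing of the $\ln\alpha_r$ tend to zero. Let $\tilde u_0$ be at least $\ln\Lambda$ away from both ends of the range of the $\ln\alpha_r$. The sums over modules are then Riemann sums of continuous, exponentially decaying functions. Uniformly in $\tilde u_0$ and throughout the interval, they give

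$$
\frac{d\,\mathbb ES}{d\tilde u}\ge(1-o(1))V,\qquad\operatorname{Var}S=(1+o(1))V+O(N\xi)=(1+o(1))V.
$$

The terms of $S$ are independent and bounded. By the Berry–Esseen theorem, a threshold midway between the two means eventually resolves the interval.

We obtain $(1-o(1))\Lambda/d=(1-o(1))\sqrt{c_kBn\Lambda}/(2z')$ further intervals. They lie at $h=O(1/\Lambda)$, below those of the uncoupled neurons. As $k\to\infty$, the function $F(s-\ln k)$ and its derivative converge to $1-\exp(-e^s)$ and its derivative. Fatou's lemma and Eq. (6) give $\liminf c_k\ge\pi^2/6$. We now let $z'\to z$, $\delta\to0$, $B\to\infty$, and then $k\to\infty$, and optimize over $x$. This proves Eq. (2), and the Cauchy–Schwarz inequality gives Eq. (3).

To make all row sums equal to $\lambda$, reserve one permanently silent neuron with self-weight $\lambda$ and assign the missing weight of every row to it. To remove the diagonal, build $W$ on half of the neurons and use $W\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This network acts as two independent copies whose labels swap at every step. Each $\alpha_r$ now occurs twice, which does not affect the Riemann sums.

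*Leaky readout:* Two Gaussians of variance $\sigma^2$ whose means differ by $d$ have distance at most $|d|/(\sqrt{2\pi}\sigma)$. A monotone coupling of the input events therefore gives $D\le(\mathbb E_{h'}o^T-\mathbb E_ho^T)/(\sqrt{2\pi}\sigma)$. Summing over consecutive pairs yields $n_d\le C/\sigma$.

For the second upper bound, put $m=\lceil\kappa T\rceil$, and let $Y\in[0,e^{-\kappa}]$ be the contribution of times $t\le-m$ to $o^T$. Given $\mathcal G$, let $X$ list which edges of the forest of time $-m$ are hit and which later input sites carry an event. Then $X$ determines all activity after time $-m$.

We define a hybrid law by drawing $X$ at rate $h'$ and then drawing all events from their conditional law given $X$ at rate $h$. For $h=0$ we take the limit. The distance between the hybrid and the law at $h$ is at most that between the two laws of $X$. By $D\le\frac12\int\sqrt I$ and Eqs. (6) and (8), these distances sum on average to at most $C\sqrt{N(m+\Lambda)}$.

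A Poisson variable conditioned to be positive increases stochastically with its mean. Thus the hybrid dominates the law at $h$, and it can be coupled below the law at $h'$ with the same $X$. In this coupling the outputs differ only through $Y$, so their distance is at most $(\mathbb E_{h'}Y-\mathbb E_hY)/(\sqrt{2\pi}\sigma)$. These terms sum to at most $e^{-\kappa}/(\sqrt{2\pi}\sigma)$, which proves the upper bound in Eq. (4).

For the lower bound, take $n=\lfloor\mu N\rfloor$ input neurons with only self-weights $1-\alpha_i$, and leave the other neurons silent. Neuron $i$ is active with probability $m_i=e^{\tilde u}/(\alpha_i+e^{\tilde u})$. The mean output rises continuously from $0$ to $n/N\ge\mu/2$.

If all $\alpha_i=1$, then $\operatorname{Var}o^T\le\sigma^2+1/(8NT)$. If $\alpha_i=e^{-i\Lambda/n}$, comparison with an integral gives $\sum_im_i(1-m_i)\le n/\Lambda+\frac14$. Time averaging cannot increase a stationary variance, so in this case $\operatorname{Var}o^T\le\sigma^2+2/(N\Lambda)$. The better choice has variance at most $\bar\sigma^2=\sigma^2+4/[N(T+\Lambda)]$. By Chebyshev's inequality, rates whose mean outputs differ by at least $2\bar\sigma/\sqrt\varepsilon$ are $\varepsilon$-discriminable. This completes Result 2.

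## Supplementary Information

### Information on a tree

We prove Eq. (7), with notation local to this subsection. We absorb $h$ into the lengths. Fisher information is lower semicontinuous in the lengths, so we may take them all positive. Every tree is then built from single edges by adding a stem above the root and by joining two trees at their roots.

For a tree $\mathcal T$, let $I$ be the information of its reports and $q$ the probability that all leaves report a hit. Put $b=\dot q/q$, where the dot denotes $d/du$. A superscript $\ell$ refers to the tree with an added stem of length $\ell>0$. With $w=e^{-\ell}$, we have $q^\ell=1-w+wq$.

We first note that

$$b\ge1-q. \tag{S1}$$

For a single edge this reads $\beta(L)\ge e^{-L}$. It is preserved by a join, since $b_1+b_2\ge1-q_1q_2$. It is preserved by a stem, since $\dot q^\ell\ge w(1-q)(\ell+q)\ge(1-q^\ell)q^\ell$.

Revealing whether the stem is hit raises the information from $I^\ell$ to $g(\ell)+wI$. It splits one outcome into two, with probabilities $1-w$ and $wq$ and scores $\beta(\ell)$ and $b-\ell$. With $c=\ell+\beta(\ell)=\ell/(1-w)$, the gain is therefore

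$$
\frac{(1-w)wq}{q^\ell}(b-c)^2=\frac{(1-w)q^\ell}{q^\ell-(1-w)}\big(b^\ell-\beta(\ell)\big)^2,
$$

and the two differences that are squared have the same sign. Counting this gain only when they are positive, we define

$$
H_\ell(\mathcal T)=I^\ell+\frac{(1-w)q^\ell}{q^\ell-(1-w)}\big(b^\ell-\beta(\ell)\big)_+^2. \tag{S2}
$$

Since $g(\ell)=w(1-w)c^2$, an equivalent form is

$$
H_\ell(\mathcal T)=wI+g(\ell)\Gamma,\qquad\Gamma=1-\frac{(1-y)_+^2}{1+t}=\min_{\theta\ge0}\left[(1-\theta)^2+2\theta y+\theta^2t\right], \tag{S3}
$$

where $y=b/c$ and $t=(1-w)(1-q)/q$. The minimizer is $\theta=(1-y)_+\,q/q^\ell$. By Eq. (S1) and $1/c\ge w$, we have $1-y\le q^\ell$, so the minimizer is at most $q$.

We show by induction that

$$H_\ell(\mathcal T)\le\sum_vg(L_v+\ell)\quad\text{for all }\ell>0, \tag{S4}$$

where $L_v$ are the path lengths of the leaves. For a single edge, $b\le1\le c$, so $H_\ell=g(L+\ell)$.

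For a stem of length $\ell'$, it suffices to show $H_\ell(\mathcal T^{\ell'})\le H_{\ell+\ell'}(\mathcal T)$. In Eq. (S2), both sides contain the same $I^{\ell+\ell'}$, $q^{\ell+\ell'}$, and $b^{\ell+\ell'}$. The right-hand side has the larger $1-w$ and the smaller $\beta$, which gives the inequality.

For a join, $I=I_1+I_2$, $y=y_1+y_2$, and $t=t_1+t_2+t_1t_2/(1-w)$. By Eq. (S3), it suffices to show $\Gamma\le\Gamma_1+\Gamma_2$. Let $\theta_j$ be the two minimizers and $a_j=1-\theta_j$. Then $\Gamma_j=1-\theta_j(1-y_j)_+\ge a_j$. Since $\Gamma\le1$, we are done if $a_1+a_2\ge1$.

Otherwise both $\theta_j$ are positive, so $a_j=y_j+\theta_jt_j$. Inserting $\theta=1-a_1-a_2$ into Eq. (S3) gives

$$
\Gamma\le\Gamma_1+\Gamma_2-a_2(y_1+\theta t_1)-a_1(y_2+\theta t_2)+\frac{\theta^2t_1t_2}{1-w}.
$$

Because $\theta\le\theta_2\le q_2$, we have $\theta t_2/(1-w)\le1-q_2\le a_2$. The last term is thus at most $a_2\theta t_1$, which completes the induction. Finally, $wI\le H_\ell$, and letting $\ell\to0$ in Eq. (S4) proves Eq. (7).

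### Networks with inhibition

For signed wirings, a site copies its parent $(j,t-1)$ with probability $w_{ij}^+$ and negates it with probability $w_{ij}^-$. It is set to one with probability $b_i-\sum_jw_{ij}^-$ and to zero with probability $1-b_i-\sum_jw_{ij}^+$. Both numbers are nonnegative by assumption. An input event overrides this choice and activates the site. Given these choices, a site is determined by the position of the first event on its line, if there is one.

For the upper bound in Eq. (5), we explore the lines of time $0$ one after another. We stop each line at its first event, at its end, or at a site explored before. On average, this inspects at most $N\min\{\tau,1/p\}$ input sites, where $p=1-e^{-h}$. Each inspection carries information $1/(e^h-1)$ about $h$. Together with the at most $NT$ later input sites, these inspections determine the record. Hence

$$
(1-2\varepsilon)\,n_d\le\frac12\int_0^\infty\sqrt{\frac{N\min\{\tau,1/p\}+NT}{e^h-1}}\,dh\le C\sqrt N\,(\Lambda+\sqrt T).
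$$

For the lower bound, Result 1 already gives $c\sqrt{NT}$. It remains to achieve $c\sqrt N\Lambda$ when $\Lambda\to\infty$. Take a chain of $k=\lfloor\Lambda/(4\ln100)\rfloor$ input neurons with rates $\alpha_j=100^{-j}\ge\tau^{-1/4}$. Neuron $j$ has self-weight $1-\alpha_j$. For $j<k$, it also has bias $\alpha_j-1/\tau$ and weight $-(\alpha_j-1/\tau)$ from neuron $j+1$. Attach $B=\lceil2k/\mu\rceil$ holders, each with self-weight $1-\tau^{-1/2}$ and weight $\tau^{-1/2}-1/\tau$ from the first chain neuron. We fill half of the network with copies of this module.

A holder is active if the first event on its line lies in an odd chain neuron, and inactive if it lies in an even one. At $e^h-1=10\alpha_j$, the first event lies in neuron $j$ with probability at least

$$1-\sum_{i<j}\frac{10\alpha_j}{\alpha_i}-\frac1{11}-O(\tau^{-1/2})>0.8.$$

The mean holder activity therefore sweeps through $[0.2,0.8]$ on each interval $J_j=\{h:\alpha_j/10\le e^h-1\le10\alpha_j\}$ with $j<k$.

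By the meeting argument in the Methods, two holders of one module have covariance $O(\tau^{-1/4})$. Since $B=O(\Lambda)$, the total holder count has variance $O(N)$. There are at least $cN$ holders, so continuity and Chebyshev's inequality give $c\sqrt N$ pairwise discriminable rates in each $J_j$. We keep those with even $j\le k-2$.

It remains to distinguish different intervals. For each odd $j<k$, add a sufficiently large constant number of input neurons that have only the self-weight $1-\alpha_j$. They are active with probability at most $1/11$ below $J_j$ and at least $10/11$ above it. Their majority votes separate the retained intervals from each other and from $h=0$ and $h=\infty$. This takes $O(\Lambda)=o(N)$ neurons, so the input budget is respected, and $n_d\ge c\sqrt N\Lambda$. This completes Result 3.
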